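# Threshold-free cluster enhancement in smooth Gaussian noise: a transition at the percolation level

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-free cluster enhancement (TFCE) scores each point of a statistical map by integrating (cluster extent)$^E\times$(height)$^H$ over all thresholds above a lower limit $h_0$, usually zero. Keller pointed out that TFCE guarantees only weak control of the family-wise error rate, and that its lack of bias had not been proved.

We study this question on cubes of volume $V\to\infty$ in dimension $d\ge3$. The noise is Gaussian white noise convolved with a smooth, nonnegative, radial, compactly supported kernel. The answer depends on the position of $h_0$ relative to the percolation level $h_c>0$ of the noise.

If $h_0<h_c$, which includes the default, TFCE fails in two ways. An activation of fixed amplitude on a sub-cube of volume fraction $\rho$ makes a fraction at least $c\rho^{1/(1+E)}$ of every macroscopic null cube significant, so the false discovery proportion approaches one as $\rho\to0$. An activated ball of fixed size needs an amplitude of order $V^{E/(H+1)}$ to be detected with probability tending to one. Both results hold for the exact null critical value, and for sign-flipping with a growing number of subjects.

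If $h_0>h_c$ and the exact critical value is used, false positives are controlled beyond a distance $C\log V$ from the signal, and a polylogarithmic amplitude suffices.

## 1 Introduction

### 1.1 Context and objectives

The cluster size test [Friston94] requires a cluster-forming threshold. The arbitrariness of this threshold is the first limitation of the SPM-like approach to fMRI group analysis listed in Keller's thesis [Keller10]. The most widely used remedy is TFCE [Smith09], which combines all thresholds in one score.

Section 2.6.1 of the thesis raises two concerns about TFCE. First, the scores lack subset pivotality, so the proof of strong control for the cluster size test does not carry over. The absence of bias rested on simulations. Second, the threshold is replaced by two exponents, which must also be chosen.

We address both concerns, starting from one observation. In three dimensions, the noise above a low positive level has a cluster that spreads through the whole search volume. The TFCE integral includes these levels, and in large volumes they dominate it.

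### 1.2 Previous work

The limited spatial specificity of cluster methods is well recognized, and is quantified for the cluster size test in [Goeman23]. For TFCE, see [Spisak19] for a probabilistic variant, and [Chen26] for exact computation and references to a localized version. The extent and mass of high clusters are studied in [Cheng26a]. We know of no earlier limit theorem for the maximal TFCE score, its power, or the volume of its false positives.

The closest work is [AriasCastro13]. For independent observations on a lattice, it relates the power of cluster-based tests of the global null hypothesis to the phase of a percolation process. We take this point of view from there. We consider correlated noise, integration across the transition, and the location of the detections.

We rely on the percolation theory of smooth fields [DRRV23, Severo22, Dewan23]. Fluctuations of their unbounded component are studied in [McAuley24, Cheng26b]. We need a law of large numbers for clusters formed *inside* the search volume. We prove it by adapting the merging scheme of [Benjamini17, DGRS23], and make no claim of priority for this auxiliary result.

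### 1.3 Organization and main contributions

Section 2 defines the model and the test. Section 3 contains the results:

- Theorem 1 identifies the null TFCE map, to first order, with a functional of the percolation process.
- Theorem 2 shows that an extended activation creates false positives throughout the search volume.
- Theorem 3 gives the amplitude needed to detect a focal activation, with its constant.
- Theorem 4 shows how both effects disappear when $h_0>h_c$, and compares choices of $E$ and $H$.

Section 4 discusses the limits of these results. The longer proofs are in the appendices.

## 2 Method

### 2.1 Observation model

Let $d\ge3$. The search volume is $\Lambda=\Lambda_L=[-L,L]^d$, with volume $V=|\Lambda|$. All limits are taken as $L\to\infty$. The noise is $X=q*W$, where $W$ is Gaussian white noise on $\mathbb R^d$. We assume throughout:

**A.** The kernel $q$ is $C^\infty$, radial, nonnegative and compactly supported, with $q(0)>0$ and $\int q^2=1$.

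Thus $X$ is smooth and stationary, has a finite range of dependence, and is positively associated [Pitt82].

Subject $i=1,\dots,n$ provides the map $y_i=n^{-1/2}\mu+X_i$, where the $X_i$ are independent copies of the noise. The group $z$-map is
$$Y=n^{-1/2}\sum_{i=1}^n y_i=\mu+X .$$
The signal $\mu$ is deterministic, bounded and upper semicontinuous, and may depend on $L$. Cubes are closed and axis-parallel. A *macroscopic cube* has the form $LQ_0$ for a fixed cube $Q_0\subseteq[-1,1]^d$.

### 2.2 Test statistic

The *clusters* of $Y$ at level $h$ are the connected components of $\{Y\ge h\}\cap\Lambda$. Let $e_Y(t,h)$ be the volume of the cluster containing $t$, or zero if $Y(t)<h$. For fixed $E>0$, $H\ge0$ and $h_0\ge0$, the TFCE score is
$$S_Y(t)=\int_{h_0}^\infty e_Y(t,h)^E\,h^H\,dh .$$
It is nondecreasing in $Y$. The defaults in [Smith09] are $E=1/2$, $H=2$ and $h_0=0$.

### 2.3 Statistical calibration

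Fix $\alpha\in(0,1/2)$. A point $t$ is *significant* if $S_Y(t)>u_L$. We consider two critical values.

- **Exact calibration.** $u_L$ is the $(1-\alpha)$-quantile of $\max_\Lambda S_X$.
- **Sign-flipping.** For $s$ uniform on $\{-1,1\}^n$, let $Y^s=n^{-1/2}\sum_i s_iy_i$. Then $u_L$ is the $(1-\alpha)$-quantile of $\max_\Lambda S_{Y^s}$ given the data. Here we assume $n=n_L\to\infty$, at any rate.

### 2.4 Percolation of the noise

Let $U(h)$ be the union of the unbounded components of $\{X\ge h\}$ in $\mathbb R^d$. Set
$$\theta(h)=P[0\in U(h)],\qquad h_c=\sup\{h:P[U(h)\neq\emptyset]>0\}.$$
We use the following published results, which hold under **A**.

- **P1** [DRRV23]. The critical level, which is finite, satisfies $h_c>0$.
- **P2** [Severo22]. If $h<h_c$, there is $w$ such that $\{X\ge h\}\cap(\mathbb R^2\times[0,w]^{d-2})$ almost surely has an unbounded component.
- **P3** [Severo22, Dewan23]. If $h>h_c$, the probability that $\{X\ge h\}$ joins $\Lambda_1$ to $\partial\Lambda_r$ is at most $Ce^{-cr}$.
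- **P4** [Dewan23]. For $h<h_c$ close to $h_c$, $P[\Lambda_1\cap U(h)\ne\emptyset]\ge c(h_c-h)$.

By positive association with the event $\{X\ge h\text{ on }\Lambda_1\}$, and by monotonicity, **P4** gives
$$\theta(h)\ge c(h_c-h),\qquad 0\le h<h_c. \tag{1}$$

We also use two facts from topology. A closed connected set that contains $x$ and leaves a ball centered at $x$ joins $x$ to the boundary within that ball. Hausdorff limits of compact connected sets are connected. These facts imply that $U(h)$ is closed, and that for a compact set $B$:

- if $B$ misses $U(h)$, the components of $\{X\ge h\}$ meeting $B$ have a bounded union;
- if $B$ meets $U(h')$ for every $h'<h$, it meets $U(h)$.

For $a>0$, the set $U(h-a)$ contains a neighborhood of the closed proper subset $U(h)$. By stationarity, $\theta$ is therefore strictly decreasing on $(-\infty,h_c)$.

Finally, let $U_r(h)$ be the union of the components of $\{X\ge h\}$ of diameter at least $r$. Its density $\theta_r(h)$ decreases to $\theta(h)$ as $r\to\infty$. By the ergodic theorem, the volume fractions of $U(h)$ and $U_r(h)$ in a macroscopic cube converge in probability to $\theta(h)$ and $\theta_r(h)$.

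## 3 Asymptotic properties

### 3.1 Cluster volumes

Let $G_h(Q)$ be the largest component of $\{X\ge h\}\cap Q$, and write $G_h=G_h(\Lambda)$. Call $h<h_c$ *regular* if $\theta$ is continuous at $h$. This excludes only countably many levels.

**Proposition 1 (Giant cluster).** *Let $h$ be regular and $Q$ a macroscopic cube. Then*
$$|G_h(Q)\,\triangle\,(U(h)\cap Q)|=o_P(V),$$
*and the second largest component of $\{X\ge h\}\cap Q$ has volume $o_P(V)$. Moreover, $P[t\in U(h)\setminus G_h]\to0$ for each fixed $t$.*

The proof is in Appendix A. We will often use the following consequence: with probability tending to one, every connected subset of $\{X\ge h\}\cap Q$ of volume at least $cV$ lies in $G_h(Q)$.

**Lemma 1 (Upper bounds).** *Fix a closed ball $B$ and $\varepsilon\ge0$, and suppose $Y\le X+\varepsilon$ outside $B$. Put $M=\varepsilon+\max_\Lambda|X|$.*

1. *For each $h$, the largest cluster of $Y$ at level $h$ has volume at most $(\theta(h-\varepsilon)+o_P(1))V$.*
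2. *The levels between $h_c+\varepsilon+1$ and $M$ contribute $o_P(V^E)$ to $S_Y(t)$, uniformly in $t$. Above $M$, all clusters lie in $B$.*

**Proof.** In a cluster of volume greater than $(2r)^d$, each point is within distance $r$ of $B$ or belongs to $U_r(h-\varepsilon)$. The ergodic theorem, followed by $r\to\infty$, gives the first claim.

For the second, take $r=C\log V$. By **P3**, $U_r(h_c+1)$ misses $\Lambda$ with probability tending to one. All clusters at the levels considered then have volume $O((\log V)^d)$. Since $M=O_P(\sqrt{\log V})$, their contribution is polylogarithmic. $\square$

### 3.2 Behavior under the null hypothesis

Define
$$\Psi(h)=\int_{h_0}^{\max(h,h_0)}\theta(x)^Ex^H\,dx,\qquad \Psi_c=\Psi(h_c).$$
If $h_0<h_c$, then $\Psi$ is continuous and strictly increasing on $[h_0,h_c]$. For a compact set $B$, let
$$h_B=\sup\{h:B\cap U(h)\neq\emptyset\}$$
be the highest level at which $B$ is connected to infinity. Almost surely, $h_B\le\min(h_c,\max_BX)$.

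**Theorem 1 (Null behavior).** *Assume $h_0<h_c$. Then, in probability,*
$$V^{-E}\max_\Lambda S_X\to\Psi_c,\qquad V^{-E}S_X(t)\to\Psi(h_{\{t\}})\quad\text{for each fixed }t .$$

To first order, the score of a point depends only on the level at which it joins the giant cluster. How far the map rises above that level plays no role.

**Proof.** Apply Lemma 1 with $\varepsilon=0$, and bounded convergence on $[h_0,h_c+1]$. This gives $\max S_X\le(\Psi_c+o_P(1))V^E$.

Now fix a regular level $h_1$. For each regular $h<h_1$, Proposition 1 gives $G_{h_1}\subseteq G_h$ with probability tending to one. The extent $e_X(t,h)$ is the same for all $t\in G_{h_1}$. By bounded convergence,
$$\inf_{t\in G_{h_1}}S_X(t)\ge(\Psi(h_1)-o_P(1))V^E. \tag{2}$$
Letting $h_1\uparrow h_c$ proves the first limit.

For almost every $h$, Proposition 1 also gives $e_X(t,h)/V\to\theta(h)\mathbf 1\{h<h_{\{t\}}\}$ in probability. Integrating proves the second limit. $\square$

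**Proposition 2 (Critical values).** *Assume $h_0<h_c$ and $0\le\mu\le\bar a+A_L\mathbf 1_B$, where the constant $\bar a$ and the ball $B$ are fixed, and $A_L^{H+1}=O(V^E)$. For both calibrations, $u_L/V^E\to\Psi_c$ in probability.*

**Proof.** For exact calibration this follows from Theorem 1.

For sign-flipping, write $Y^s=\bar s\mu+X^s$, where $\bar s$ is the mean of the signs. Given $s$, the field $X^s$ has the law of $X$. Fix $\eta>0$.

At least half of the sign vectors have $\bar s\ge0$, and for these $Y^s\ge X^s$. By Theorem 1 and Markov's inequality, the proportion of sign vectors with $\max S_{Y^s}\ge(\Psi_c-\eta)V^E$ is at least $1/2-o_P(1)$. Since $\alpha<1/2$, this gives the lower bound on $u_L$.

For the upper bound, fix $\varepsilon>0$. Since $\bar s\to0$ in probability, $Y^s\le X^s+\varepsilon+\varepsilon A_L\mathbf 1_B$ with probability tending to one. Lemma 1 gives
$$V^{-E}\max S_{Y^s}\le\int_{h_0}^\infty\theta(h-\varepsilon)^Eh^H\,dh+C\varepsilon^{H+1}+o_P(1).$$
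The deterministic part tends to $\Psi_c$ as $\varepsilon\to0$. By Markov's inequality, the proportion of sign vectors with $\max S_{Y^s}>(\Psi_c+\eta)V^E$ is $o_P(1)$. $\square$

### 3.3 False positives

**Theorem 2 (Failure of strong control).** *Assume $h_0<h_c$, use either calibration, and fix $a>0$. There is $c>0$ with the following property.*

*Let $R$ be a macroscopic cube of volume $\rho V$. Let $\mu\ge0$ be bounded uniformly in $L$, with $\mu\ge a$ on $R$. Then, for every macroscopic cube $Q$,*
$$P\Big[\,|\{t\in Q:S_Y(t)>u_L\}|\ge c\,\rho^{1/(1+E)}\,|Q|\,\Big]\to1 .$$

*In particular, the family-wise error rate tends to one if $\mu$ vanishes on some macroscopic cube. If $\mu=a\mathbf 1_R$, then with probability tending to one the proportion of the significant volume on which $\mu=0$ is at least $1-c^{-1}\rho^{E/(1+E)}$.*

The constant $c$ does not depend on $\rho$ or on the positions of $R$ and $Q$. With the default exponents, a small active fraction $\rho$ produces a false positive fraction of order at least $\rho^{2/3}$.

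**Proof.** Let $h$ and $h-a$ be regular. By Proposition 1, with probability tending to one, $G_h(R)$ lies in both $G_h$ and $G_{h-a}(R)$. The set $G_h\cup G_{h-a}(R)$ is then connected and contained in $\{Y\ge h\}$. Its volume is $(\Theta(h)+o_P(1))V$, where
$$\Theta(h)=\theta(h)+\rho\,\big(\theta(h-a)-\theta(h)\big).$$
As in (2), it follows that for every regular $h_1>h_0$,
$$\inf_{t\in G_{h_1}}V^{-E}S_Y(t)\ge\int_{h_0}^{h_1}\Theta(h)^Eh^H\,dh-o_P(1). \tag{3}$$

Put $h_*=(h_0+h_c)/2$. On $[h_0,h_*]$, both $\theta$ and $\Theta$ take values in $[\theta(h_*),1]$, where $x\mapsto x^E$ has derivative bounded away from zero. Since $\theta$ is strictly decreasing,
$$\int_{h_0}^{h_*}\big(\Theta(h)^E-\theta(h)^E\big)h^H\,dh\ge c_1\rho$$
for some $c_1>0$ independent of $\rho$. Decrease $c_1$ so that $c_1\le\Psi_c-\Psi(h_*)$, and choose a regular $h_1$ with
$$c_1\rho/2\le\Psi_c-\Psi(h_1)<c_1\rho .$$
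Then $h_1>h_*$, and the integral in (3) is at least $\Psi(h_1)+c_1\rho>\Psi_c$. By Proposition 2, all of $G_{h_1}$ is significant with probability tending to one.

By Proposition 1, $G_{h_1}$ fills a fraction $\theta(h_1)+o_P(1)$ of $Q$. Finally, (1) gives
$$c_1\rho/2\le h_c^H\,\theta(h_1)^E\,(h_c-h_1)\le C\,\theta(h_1)^{1+E},$$
which proves the main claim. For the last claim, take $Q=\Lambda$ and note that the true discoveries have volume at most $\rho V$. $\square$

### 3.4 False negatives

**Theorem 3 (Detection of a focal activation).** *Assume $h_0<h_c$ and use either calibration. Let $\mu=A_L\mathbf 1_B$, where $B$ is a fixed closed ball, $A_L\to\infty$, and*
$$\frac{|B|^EA_L^{H+1}}{(H+1)V^E}\to\lambda\in[0,\infty).$$
*Then, in probability,*
$$\sup_{t\in B}\big|V^{-E}S_Y(t)-\Psi(h_B)-\lambda\big|\to0. \tag{4}$$
*Consequently:*

1. *If $\lambda>\Psi_c$, all of $B$ is significant with probability tending to one.*
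2. *If $\lambda<\Psi_c$, the probability that no point of $B$ is significant has a positive lower limit.*
3. *If $\lambda=0$, the probability that some point of $B$ is significant has upper limit at most $\pi_B=P[B\cap U(h_c)\ne\emptyset]$.*

Since $\pi_B\le P[\max_BX\ge h_c]$ and $h_c>0$, we have $\pi_B<1/2$ for small balls. If there is no unbounded component at the critical level, then $\pi_B=0$ for every ball. This is expected to be the case, but we neither prove nor assume it.

With the default exponents, the critical amplitude has order $V^{1/6}$. The test based on $\max Y$ needs only order $\sqrt{\log V}$.

**Proof.** With probability tending to one, $Y\ge h_c+1$ on $B$. For $h\le h_c+1$, all points of $B$ then share one cluster.

On $\{h>h_B\}$, this cluster stays bounded as $L\to\infty$. On $\{h<h_B\}$, the set $U(h)$ contains a neighborhood of a point of $B$, so $|B\cap U(h)|>0$. For regular $h$, Proposition 1 gives $\mathbb E|B\cap U(h)\setminus G_h|\to0$. Hence the probability that $h<h_B$ and $B$ misses $G_h$ tends to zero.

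Together with Lemma 1, this shows that $e_Y(t,h)/V\to\theta(h)\mathbf 1\{h<h_B\}$ in probability for almost every $h$. The levels up to $h_c+1$ therefore contribute $(\Psi(h_B)+o_P(1))V^E$.

By Lemma 1, the levels between $h_c+1$ and $M=\max_\Lambda|X|$ are negligible. Above $M$, the cluster of $t\in B$ lies in $B$. It equals $B$ below $A_L-M$ and is empty above $A_L+M$. These levels contribute $(\lambda+o_P(1))V^E$, which proves (4).

The three consequences follow from Proposition 2. For the second, $\Psi(h_B)=0$ on the event $\{\max_BX<0\}$. This event has positive probability, because the Cameron–Martin space contains functions that are negative on $B$. For the third, $\Psi(h_B)=\Psi_c$ forces $h_B=h_c$, and then $B$ meets $U(h_c)$. $\square$

### 3.5 Raising the lower limit

**Theorem 4 (Above the percolation level).** *Assume $h_0>h_c$ and use exact calibration.*

1. *There is $C$ such that, with probability at least $1-\alpha-o(1)$ uniformly in $\mu$, no point at distance greater than $C\log V$ from the support of $\mu$ is significant.*
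2. *Put $\kappa=\max\{E,(H+1)/2\}$. If $H+1\neq2E$ or $E\ge1$, then $u_L\asymp(\log V)^\kappa$. In the remaining case the same lower bound holds, and the upper bound holds with an extra factor $\log\log V$.*
3. *Let $\mu=A_L\mathbf 1_B$, where $A_L\ge0$ and $B$ is the centered cube of volume $k=(\log V)^\gamma$, with $0\le\gamma<1$. With probability tending to one, all of $B$ is significant if $k^EA_L^{H+1}/u_L\to\infty$, and no point of $B$ is significant if this ratio tends to zero.*

The proof is in Appendix B.

Theorem 4 gives a way to compare exponents. A scan with a filter matched to $B$ detects amplitudes of order $\sqrt{(\log V)/k}$; see [AriasCastro05]. With $h_0>h_c$, the default exponents need order $k^{-1/6}\sqrt{\log V}$. The choices $H+1=2E$ with $E\ge1$, such as $E=H=1$, attain the matched filter order for every $\gamma\in[0,1)$. No choice with $H+1\ne2E$ does so.

## 4 Discussion

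The concern expressed in [Keller10] about subset pivotality is justified, and its consequences reach far from the activation. Below $h_c$, the signal enlarges a cluster that it shares with distant null points, and all their scores rise together. The same cluster sets the critical value, which explains the loss of power against focal signals. In large volumes TFCE therefore does depend on a threshold, namely $h_0$.

The false positives exhibited in Theorem 2 form a connected set that also meets the activation. The theorem rules out a pointwise or regional reading of the TFCE map. It does not contradict the weaker statement that this set contains some signal.

Our results are asymptotic, and do not say at what volume these effects become appreciable. With the default exponents, $V^{1/6}$ separates from $\sqrt{\log V}$ slowly, so large and lightly smoothed images are the natural place to look for them. We have not treated voxel discretization, $t$-maps, nonstationary noise, surface data ($d=2$), or the borderline case $h_0=h_c$.

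## Appendix A. Proof of Proposition 1

By stationarity we may take $Q=\Lambda$. In Steps 1–3, distances and spheres refer to the supremum norm. The main task is to prove that, for $h<h'<h_c$,
$$|G_h|\ge(\theta(h')-o_P(1))V. \tag{5}$$
We use the gap $h'-h$ to add random bridges between the clusters at level $h'$. The idea of exchanging a small change of level for local noise also appears in [Severo22].

**Step 1. Sprinkling.** For $z\in\mathbb Z^d$, let $I_z=z+[0,1]^d$, $N_z=W(I_z)$ and $q_z=q*\mathbf 1_{I_z}$. Then
$$X=\sum_zN_zq_z+X^\perp,$$
where the $N_z$ are independent standard Gaussians, independent of $X^\perp$. By **A**, we have $q_z\ge0$, $\sum_zq_z=\int q$, and $q_z\ge c_0>0$ on $I_z$. Put $\delta=(h'-h)/\int q$.

Given $W$, accept each pair $(z,i)$, with $i\ge1$ an integer, independently with probability $\exp\{-\beta(i^2+N_z^2)\}$. Let $D_z$ be the largest integer accepted at $z$, or zero if there is none.

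If $N_z\le y<N_z+i$, then $i^2+N_z^2\ge y^2/2$. For $\beta$ large enough and all $y$, it follows that
$$P[N_z\le y<N_z+D_z]\le e^{-\beta y^2/4}\sum_{i\ge1}e^{-\beta i^2/2}\le P[y-\delta<N_z\le y].$$
Thus $N_z+D_z$ is stochastically smaller than $N_z+\delta$. The pairs $(N_z,D_z)$ are independent of each other and of $X^\perp$. Hence
$$X^+=X+\sum_zD_zq_z\quad\text{is stochastically smaller than}\quad X+h'-h. \tag{6}$$

Set $Z_z=1+|N_z|+\max_{I_z}|X|$. Call $I_z$ *opened* if the integer $\lceil(|h'|+Z_z)/c_0\rceil$ is accepted at $z$. On an opened cube, $X^+\ge h'$. Given $W$, cubes are opened independently, with probabilities at least $\exp(-C_1Z_z^2)$.

**Step 2. Three properties of the noise.** Put $\varepsilon=1/(4dC_1)$ and $\ell=\eta\log L$, with $\eta>0$ chosen below. A *row* is an axis-parallel sequence of at most $3\ell$ consecutive unit cubes. It is *heavy* if the sum of its $Z_z^2$ exceeds $\varepsilon\log L$.

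The $Z_z$ are sub-Gaussian and have a finite range of dependence. By Hölder's inequality,
$$\mathbb E\exp\Big(c_2\sum_{z\in F}Z_z^2\Big)\le e^{C_2\#F}\qquad\text{for every finite }F\subset\mathbb Z^d. \tag{7}$$
Choose $\eta$ so small that each row is heavy with probability at most $L^{-c_2\varepsilon/2}$. Fix an integer $m>2d/(c_2\varepsilon)$.

Let $\Lambda^j=\Lambda_{L-(j+1)\sqrt L}$ for $0\le j\le J=\lceil2\log_2V\rceil$. A cluster of $X$ at level $h'$ is *long* if it meets $\partial\Lambda$. With probability tending to one:

- **(a)** there are at most $V^2$ clusters at level $h'$;
- **(b)** no $m$ heavy rows, at mutual distances at least $\ell$, lie within distance $7m\ell$ of one point of $\Lambda$;
- **(c)** every point of $\Lambda^0$ is within distance $\ell$ of a long cluster.

For (a), the highest point of a cluster is a critical point of $X$ restricted to a face of $\Lambda$, of some dimension from $0$ to $d$. By the Kac–Rice formula, the expected number of these points is $O(V)$.

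For (b), rows at distance at least $\ell$ are independent. The failure probability is at most $CV(C\ell^{d+1}L^{-c_2\varepsilon/2})^m$, which tends to zero.

For (c), take $w$ from **P2**. Let $p_b$ be the probability that $[0,b]^{d-1}\times[0,w]$ meets no unbounded component of $\{X\ge h'\}\cap(\mathbb R^{d-1}\times[0,w])$. Then $p_b\to0$ as $b\to\infty$.

For large $L$, a ball of radius $\ell/2$ contains at least $c\ell$ translates of this box, lying in parallel slabs far enough apart to be independent. The constant $c$ does not depend on $b$. The ball therefore misses $U(h')$ with probability at most $p_b^{c\ell}$, which is below $L^{-d-1}$ for $b$ large. A union bound over integer centers proves (c).

**Step 3. Merging.** Condition on $W$, and assume (a)–(c). We group the long clusters into classes, starting from singletons. Round $j=0,\dots,J-1$ uses only unit cubes in $\Lambda^j\setminus\Lambda^{j+1}$. Let $n_j$ be the number of classes meeting $\Lambda^j$ after $j$ rounds.

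Suppose that, at the start of round $j$, at least two classes meet $\Lambda^{j+1}$. Let $F$ be the union of the clusters in one such class, and $F'$ the union of all other long clusters. Call a point a *contact* if it is within distance $\ell$ of both $F$ and $F'$.

Every sphere in $\Lambda^0$ that meets both sets contains a contact. Indeed, the sphere is connected, and by (c) it is covered by their closed $\ell$-neighborhoods.

Choose $\lceil L^{1/3}\rceil$ spheres centered at the origin in $\Lambda^j\setminus\Lambda^{j+1}$, at distance at least $20m\ell$ from each other and from the boundary of this annulus. Both $F$ and $F'$ cross the annulus, so each sphere contains a contact $x$.

Both sets join the $\ell$-neighborhood of $x$ to $\partial\Lambda$. There is therefore a further contact on each of the $m$ spheres centered at $x$ with radii $5\ell,10\ell,\dots,5m\ell$. Within distance $2\ell$ of each of these contacts, $F$ and $F'$ are joined by a bridge made of at most $d$ rows. These $m$ bridges are at mutual distances at least $\ell$. By (b), one of them has no heavy row. All its cubes are opened with probability at least
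$$\exp(-C_1d\varepsilon\log L)=L^{-1/4}.$$

We have found at least $L^{1/3}$ disjoint bridges, determined by $W$ and the earlier rounds. The conditional probability that none is fully opened is at most $\exp(-L^{1/12})$. When one is opened, we merge the class of $F$ with the class at its other end, which meets $\Lambda^j$.

By a union bound over at most $V^2$ classes and $J$ rounds, all these attempts succeed with probability tending to one. Each new class meeting $\Lambda^{j+1}$ then contains at least two old classes meeting $\Lambda^j$. Hence $n_{j+1}\le\max(1,n_j/2)$, and $n_J\le1$.

It follows that $U(h')\cap\Lambda^J$ lies in a single cluster of $X^+$ at level $h'$. This set has volume $(\theta(h')+o_P(1))V$. The largest cluster volume is nondecreasing in the field, so (6) gives (5).

**Step 4. Conclusion.** Since $h$ is regular, letting $h'\downarrow h$ in (5) gives $|G_h|\ge(\theta(h)-o_P(1))V$.

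The set $U_r(h)\cap\Lambda$ has volume $(\theta_r(h)+o_P(1))V$. It contains $U(h)\cap\Lambda$ and every cluster of volume greater than $(2r)^d$. Letting $r\to\infty$ proves the two volume statements.

Apply the first of these to $\Lambda_{L/3}$ and take expectations. There are deterministic points $x_L\in\Lambda_{L/3}$ with $P[x_L\in U(h)\setminus G_h(\Lambda_{L/3})]\to0$. Translate by $t-x_L$. For large $L$ the translated cube lies in $\Lambda$. Its largest component has volume of order $V$, so it lies in $G_h$ with probability tending to one. This proves the last statement. $\square$

## Appendix B. Proof of Theorem 4

**Localization.** By **P3**, with probability tending to one, all clusters of $X$ at level $h_0$ have diameter less than $C\log V$. On this event, $S_Y(t)=S_X(t)$ at every point farther than $C\log V$ from the support of $\mu$. Since $P[\max S_X>u_L]\le\alpha$, the first claim follows.

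**Upper bound on the critical value.** Tile space by blocks of integer side $b$. Call a block *bad* if $\{X\ge h_0\}$ joins it to a point at distance $b$ from it. This event depends on $X$ only within distance $b$ of the block. By **P3**, its probability tends to zero as $b\to\infty$.

Regard touching blocks as adjacent. There are at most $C_d^m$ connected families of $m$ blocks containing a given block. For large $b$, each family contains at least $c_dm$ blocks with independent states. Fix $b$ large. By a union bound, with probability tending to one, every connected family of bad blocks meeting $\Lambda$ has at most $C\log V$ members.

A cluster at level $h_0$ either has diameter $O(b)$ or meets only bad blocks. Each cluster is therefore covered by a connected family of $O(\log V)$ blocks. There are $V^{O(1)}$ such families. Applying (7) to each, we obtain, with probability tending to one,
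$$\int_KX^2\le C\log V\qquad\text{for every cluster $K$ at level }h_0 .$$
Consequently, for all $t$ and $h\ge h_0$,
$$h^2e_X(t,h)\le C\log V,\qquad\int_{h_0}^\infty e_X(t,h)\,h\,dh\le C\log V. \tag{8}$$

Also, $\max_\Lambda X\le C\sqrt{\log V}$ with probability tending to one. The first bound in (8) gives
$$S_X(t)\le C(\log V)^E\int_{h_0}^{C\sqrt{\log V}}h^{H-2E}\,dh .$$
This is $O((\log V)^\kappa)$ if $H+1\ne2E$, and $O((\log V)^\kappa\log\log V)$ otherwise. If $H+1=2E$ and $E\ge1$, write $e^Eh^H=(h^2e)^{E-1}\,eh$. Using both bounds in (8) then removes the factor $\log\log V$.

**Lower bound on the critical value.** For $a\ge1$, a Cameron–Martin shift gives $P[X\ge a\text{ on }[0,1]^d]\ge e^{-Ca^2}$. By positive association, $X\ge a$ on a given cube of volume $v\ge1$ with probability at least $e^{-Cva^2}$.

Take $va^2=c\log V$, with $c$ so small that this probability is at least $V^{-1/2}$. The search volume contains at least $c'V/\log V$ such cubes on which the noise is independent. With probability tending to one, the event occurs on one of them, and then
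$$\max S_X\ge v^E\,\frac{a^{H+1}-h_0^{H+1}}{H+1}.$$
The choice $v=1$ gives order $(\log V)^{(H+1)/2}$, and the choice $a=h_0+1$ gives order $(\log V)^E$. This proves the second claim.

**Detection.** We have $\max_B|X|=O_P(\sqrt{\log(k+1)})$.

Suppose $k^EA_L^{H+1}/u_L\to\infty$. The lower bound on $u_L$ implies $A_L\ge(\log V)^{(1-\gamma)/2}$ for large $L$. With probability tending to one, $Y\ge A_L/2$ on $B$, so $S_Y\ge c\,k^EA_L^{H+1}>u_L$ throughout $B$.

Conversely, by **P3**, the clusters of $X$ at level $h_0$ that meet $B$ have maximal diameter $O_P(\log(k+1))$. Hence $e_Y(t,h)=O_P(k)$, uniformly in $t\in B$ and $h\ge h_0$, and
$$\sup_BS_Y=O_P\Big(k^E\big(A_L+\sqrt{\log(k+1)}\big)^{H+1}\Big).$$
Since $\gamma E<\kappa$, this is $o_P(u_L)$ when $k^EA_L^{H+1}/u_L\to0$. $\square$
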